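# A Sharp Threshold for Logarithmic Regret in Multitask Adaptive Control with Unknown Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive linear quadratic control of a fleet of $M$ systems whose models lie, cluster by cluster, in unknown subspaces of dimension $r$. For a single subspace, the best known regret bounds grow as $\sqrt T$ under an excitation assumption and as $T^{3/4}$ without it. We show that differences between the systems can replace exploration. For almost every fleet, a cluster attains regret $\mathcal O(\log T)$ against $f$ adversarial systems if it has at least $n_\star+f$ honest members. With fewer members, every algorithm has local worst-case regret $\Omega(\sqrt T)$. The threshold satisfies $r<n_\star\le 2r$ whenever $r\le d_x(d_x-d_u)$, where $d_x$ and $d_u$ are the state and input dimensions. For worst-case fleets with one subspace and no adversaries, we remove the $T^{3/4}$ term and show that the minimax average regret is $\sqrt{rd_u(1+d_xd_u/M)T}$ up to logarithmic factors.

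## 1 Introduction

An adaptive controller must learn a system while regulating it. For the linear quadratic regulator (LQR), the optimal regret over $T$ steps is $\widetilde\Theta(\sqrt{d_u^2d_xT})$ (Simchowitz and Foster, 2020). The square root has a simple cause. Under a feedback $u=Kx$, the data reveal only $A+BK$, so the learner must keep paying for exploration to separate $A$ from $B$ (Polderman, 1986).

A fleet of systems can share this cost. Lee et al. (2025) consider $M$ systems whose models $[A_i\;B_i]$ lie in one unknown subspace of dimension $r$, called the *representation*. They prove regret $\widetilde{\mathcal O}(\sqrt{T/M})$ under an excitation assumption, and $\widetilde{\mathcal O}(\sqrt{rd_uT}+T^{3/4}/M^{1/5})$ in general. Their work leaves two questions open.

1. Can the $T^{3/4}$ term, which is eventually worse than not collaborating, be replaced by a $\sqrt T$ term that decays with $M$?
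2. Can collaboration improve the rate in $T$ itself?

We answer both by adapting the architecture of Fallah et al. (2025). There, systems compute local least-squares updates, are clustered by residual fit, and pool their updates through a resilient rule before each certainty-equivalent (CE) epoch. That work pools nearly equal models, and heterogeneity costs regret linear in $T$. We apply the clustering and the resilient aggregation to *closed-loop* estimates, and fit a subspace instead of a common model. Heterogeneity then supplies the information that exploration would otherwise buy.

To see why, take two systems $[A\;B]$ and $s[A\;B]$, with $A,B,s$ unknown and $d_u<d_x$. Without exploration they reveal $F_1=A+BK_1$ and $F_2=s(A+BK_2)$. A vector $v\in\ker(K_1-K_2)$ satisfies $F_2v=sF_1v$, which generically determines $s$. Then $F_1-F_2/s=B(K_1-K_2)$ determines $B$, provided $K_1-K_2$ has full row rank. For two identical systems this fails.

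**Theorem 1 (Informal).** *Let $r\le d_x(d_x-d_u)$. For almost every fleet, the best achievable regret in a cluster of $m_j$ honest systems is of order $\log T$ if $m_j\ge n_\star+f$ and of order $\sqrt T$ otherwise, where*
$$
n_\star+f\;\approx\;\underbrace{r}_{\text{spanning the representation}}+\underbrace{\frac{rd_u}{d_x-r/d_x}}_{\text{replacing exploration}}+\underbrace{f}_{\text{outvoting adversaries}} .
$$
*For one cluster without adversaries, the minimax average regret is, up to logarithmic factors,*
$$
\underbrace{\sqrt{rd_uT}}_{\text{learning the weights}}+\underbrace{\sqrt{rd_u^2d_xT/M}}_{\text{learning the representation}} .
$$

Thus each adversarial system cancels exactly one honest system, and above the threshold the adversaries have no effect on the rate. The first statement is made precise in Proposition 1 and Theorem 2, and the second in Theorems 3 and 4.

### 1.1 Contributions

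- **Identification without exploration.** We show that the optimal closed loops of $n_\star$ generic systems locally determine their models. We find $n_\star$ exactly in two regimes and to within one whenever $r\le d_x$ and $d_u<d_x$ (Proposition 1).
- **Adversarial systems.** We prove that the regret passes from $\sqrt T$ to $\log T$ at exactly $n_\star+f$ honest members (Theorem 2). Cluster identities are unknown and may be forged. Neither an honest majority in the fleet nor an initial estimate of the representation is assumed separately.
- **Worst-case regret.** We prove upper and lower bounds that match in $T,M,r,d_x,d_u$ up to logarithms of $Md_xd_u$ (Theorems 3 and 4).

### 1.2 Related Work

For one system, polylogarithmic regret is known under prior structure and suitable excitation. Examples are a known $A$ or $B$ (Cassel et al., 2020; Jedra and Proutiere, 2022) and a known representation (Lee et al., 2024). Ziemann and Sandberg (2025) show that directions invisible under optimal feedback can force $\sqrt T$ regret. Liu (2026) proves a dichotomy between $\log T$ and $\sqrt T$ for a known affine family near a known nominal model. Our rigidity condition is the analogue of that criterion on the manifold of low-rank fleets. What is new is determining when it holds, and exploiting it with unknown subspaces, unknown clusters and adversaries.

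The idea that several feedback laws can replace excitation goes back to Söderström et al. (1976). They switch regulators on one plant, whereas here every system stays near its own optimal regulator. The language of rigidity is borrowed from matrix completion (Singer and Cucuringu, 2010).

Clustering by residuals follows Toso et al. (2023) and Fallah et al. (2025). The latter suggest representations within clusters as a way to reduce heterogeneity bias. Our subset rules are modelled on minimum diameter averaging (see Farhadkhani et al., 2022), and the counting of adversaries on secure estimation (Fawzi et al., 2014). Toso et al. (2026) study adversarially robust representation learning in the supervised setting. Our lower bounds adapt the method of Simchowitz and Foster (2020).

**Table 1.** Regret per system.

| Work | Structure | Adversaries | Regret |
|---|---|---|---|
| Simchowitz and Foster (2020) | One system | No | $\widetilde\Theta(\sqrt{d_u^2d_xT})$ |
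| Lee et al. (2025) | Representation, excitation | No | $\widetilde{\mathcal O}(\sqrt{T/M})$ |
| Lee et al. (2025) | Representation | No | $\widetilde{\mathcal O}(\sqrt{rd_uT}+T^{3/4}/M^{1/5})$ |
| Fallah et al. (2025) | Clusters of close models | Yes | $\widetilde{\mathcal O}(\sqrt{T/m_j}+\lambda\sqrt T+\epsilon_{\rm het}^2T)$ |
| **Theorem 2** | Clustered representations, almost every fleet | Yes | $\mathcal O(\log T)$ iff $m_j\ge n_\star+f$ |
| **Theorems 3, 4** | Representation, worst case | Upper bound, under bounded leverage | $\widetilde\Theta(\sqrt{rd_u(1+d_xd_u/M)T})$ |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $d'=d_x+d_u$. The *rank* of a tuple of matrices is the dimension of its span. For a gain $K$ we set $L(K)=[I\;K^\top]^\top$, so that $[A\;B]L(K)=A+BK$.

## 2 Problem Setup

There are $M$ systems, of which $f$ are adversarial. Each system $i$ in the honest set $\mathcal H$ obeys
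$$
x_{t+1}=\Theta_iz_t+w_t,\qquad \Theta_i=[A_i\;B_i],\qquad z_t=(x_t,u_t),\qquad x_0=0 .
$$
The noises $w_t\sim\mathcal N(0,I)$ are independent across times and systems. We omit the system index on signals when it is clear.

**Clusters.** The set $\mathcal H$ is partitioned into clusters $\mathcal C_j$ of sizes $m_j$. For $i\in\mathcal C_j$ we have $\Theta_i=\Phi_j(\theta_i)$, where $\theta_i\in\mathbb R^r$, the map $\Phi_j:\mathbb R^r\to\mathbb R^{d_x\times d'}$ is linear, and $1\le r\le d_xd'$. The learner knows $r$, $f$ and $T\ge2$. It does not know $\mathcal H$, the clusters, the $\Phi_j$ or the $\theta_i$.

**Fleets.** "Almost every fleet" refers to Lebesgue measure on the open set of parameters $(\Phi_j,\theta_i)$ for which all honest systems are stabilizable. An *$\epsilon$-perturbation* of a fleet moves each honest model by at most $\epsilon$ in Frobenius norm, keeps the rank of every cluster at most $r$, and may permute the $M$ indices.

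### 2.1 Certainty-Equivalent Control

The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$ known. For a stabilizable model $\Theta=[A\;B]$, let $P=P(\Theta)$ be the stabilizing solution of the Riccati equation and let $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$. Put $P_i=P(\Theta_i)$ and $K_i=K(\Theta_i)$. The regret of system $i$ is
$$
\mathcal R_T^{(i)}=\mathbb E\sum_{t<T}c_t-T\operatorname{tr}P_i .
$$

**Assumption 1.** Each honest system is given a stabilizing gain $K_i^0$. Let $P_i^0$ be the Lyapunov matrix of the cost of this gain. The operator norms of $\Theta_i,K_i^0,P_i^0,Q,Q^{-1},R,R^{-1}$ are at most $\kappa$.

Constants $c,c_0,C>0$ depend only on $\kappa$. Constants $\bar C$ may also depend polynomially on $d'$.

### 2.2 Rigid Sets of Systems

**Definition 1.** Let $\Theta_\ell=\Phi(\theta_\ell)$, $\ell\in[n]$, be stabilizable. A *flex* is a tuple
$$
\Delta_\ell=\Psi(\theta_\ell)+\Phi(\eta_\ell),\qquad \Psi\text{ linear},\quad \eta_\ell\in\mathbb R^r, \tag{1}
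$$
such that $\Delta_\ell L(K_\ell)=0$ for all $\ell$. The tuple $(\Theta_\ell)$ is *rigid* if it has rank $r$ and its only flex is zero. We denote by $n_\star$ the least size of a rigid tuple, with $n_\star=\infty$ if none exists.

The $n$-tuples of rank $r$ form a smooth manifold $\mathcal M_n$ of dimension $r(d_xd'-r)+nr$, and (1) describes its tangent space. A flex is therefore a first-order motion of the fleet that no optimal closed loop detects. It always has the form $\Delta_\ell=E_\ell[-K_\ell\;\;I]$. The number $n_\star$ depends only on the known quantities $d_x,d_u,r,Q,R$.

### 2.3 Adversarial Systems

The systems communicate through a trusted server. Adversarial systems know all models and the whole past. They may collude, send arbitrary messages and pose as members of any cluster. They cannot see future noise.

> **Goal.** Determine how many honest systems a cluster needs for logarithmic regret, and what regret can be guaranteed for every fleet.

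Below, $N=MT$ and the $g_t\sim\mathcal N(0,I)$ are independent exploration noises.

**Algorithm 1: Fleet CE control** (inputs: a radius $\rho$ and levels $\sigma_k\in[0,1]$)

1. *Warm-up.* Each system plays $u_t=K_i^0x_t+g_t$ for $\tau_0=\lceil\rho^{-4}\log N\rceil$ steps. It reports its least-squares estimate $\widehat\Theta_{i,0}$. Let $\mathcal B_i$ be the closed Frobenius ball of radius $\rho$ around this estimate.
2. For epochs $k=1,2,\dots$ of lengths $\tau_k=2^k\tau_0$, until time $T$:
   - *Control.* Play $u_t=\hat K_ix_t+\sigma_kg_t$, where $\hat K_i=K(\widehat\Theta_{i,k-1})$. If $\hat K_i$ is undefined or $\max\{\|\hat K_i\|,\|x_t\|\}>N$, abort and use $u_t=K_i^0x_t$ from then on.
   - *Local estimate.* With sums over the epoch, set $\hat F_i=(\sum x_{t+1}x_t^\top)(\sum x_tx_t^\top)^{-1}$ if $\sum x_tx_t^\top\succeq\tau_kI/4$. Otherwise set $\hat F_i=0$.
   - *Aggregation.* Let $\widehat\Theta_{i,k}$ be the projection onto $\mathcal B_i$ of the output of Algorithm 2.

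**Algorithm 2: Resilient subspace aggregation**

*Rule I (no exploration).* Each system reports $(\hat K_\ell,\hat F_\ell)$. For each $i$, the server minimizes
$$
\sum_{\ell\in S}\|\Xi_\ell L(\hat K_\ell)-\hat F_\ell\|_F^2
$$
over sets $S\ni i$ of size $n_\star+f$ and tuples $(\Xi_\ell)_{\ell\in S}$ of rank at most $r$ with $\Xi_\ell\in\mathcal B_\ell$. It outputs $\Xi_i$, or $\widehat\Theta_{i,0}$ if the problem is infeasible.

*Rule II (exploration, one cluster).* Let $\tilde B_\ell$ and $\tilde B_\ell'$ be the values of $\frac2{\sigma_k\tau_k}\sum x_{t+1}g_t^\top$ over the first and second halves of the epoch, viewed as vectors in $\mathbb R^{d_xd_u}$. At mid-epoch, each system reports $\tilde B_\ell$. The server minimizes $\|(I-\Pi)[\tilde B_\ell]_{\ell\in S}\|$ over sets $S$ of size $M-f$ and orthogonal projectors $\Pi$ of rank at most $r$. The output for system $i$ is $[\hat F_i-\hat B_i\hat K_i\;\;\hat B_i]$, where $\hat B_i=\Pi\tilde B_i'$.

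In Rule I, the choice of $S$ clusters the systems and filters adversaries in one step. The abort step follows Cassel et al. (2020), and the projection onto a ball follows Simchowitz and Foster (2020).

## 3 Error Bounds for Multitask System Identification

We first count the systems needed for rigidity.

**Proposition 1 (Rigidity threshold).**

*(a) If $n\ge n_\star$, almost every $n$-tuple is rigid. If $1\le n<n_\star$, almost every $n$-tuple has a nonzero flex.*

*(b) If $r\ge d_x^2$, then $n_\star=\infty$. Otherwise $n_\star\ge r+\big\lceil\frac{rd_u}{d_x-r/d_x}\big\rceil$.*

*(c) If $r\le d_x(d_x-d_u)$, then $n_\star\le r+\big\lceil\frac{rd_u}{d_x-\lceil r/d_x\rceil}\big\rceil\le2r$ for all $Q,R\succ0$.*

Let $\mathcal G$ be the event that $\Theta_i\in\mathcal B_i$ for all $i\in\mathcal H$. We write $\mathbb E_{\mathcal G}[\cdot]$ for $\mathbb E[\mathbf 1_{\mathcal G}\,\cdot]$ in the run with the abort step disabled. The next three lemmas assume $\rho\le c_0/d'$ for a small constant $c_0$. They hold for every completed epoch $k$ and every attack.

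**Lemma 1 (Closed loops).** *Every honest system satisfies $\mathbb E_{\mathcal G}\|\hat F_i-\Theta_iL(\hat K_i)\|_F^2\le\bar C/\tau_k$.*

**Lemma 2 (Rule I).** *For almost every fleet there are $\rho_0,\Omega_1>0$ such that, if $\rho\le\rho_0$ and $m_j\ge n_\star+f$, every $i\in\mathcal C_j$ satisfies*
$$
\mathbb E_{\mathcal G}\|\widehat\Theta_{i,k}-\Theta_i\|_F^2\le\Omega_1/\tau_k .
$$
*The same constants serve for all $\rho_0$-perturbations of the fleet.*

For one cluster with $2f<M$, define the *leverage*
$$
h_i=\max_{S\subseteq\mathcal H,\ |S|=M-2f}\ \min\Big\{\|a\|^2:\ \Theta_i=\sum_{\ell\in S}a_\ell\Theta_\ell\Big\},
$$
where $\min\emptyset=\infty$. Put $\Lambda=\log^3(3Md_xd_u)$ and $d_{\rm eff}=r(1+\Lambda d_xd_u/M)$.

**Lemma 3 (Rule II).** *In a fleet with one cluster and $2f<M$, every honest system satisfies*
$$
\mathbb E_{\mathcal G}\|\widehat\Theta_{i,k}-\Theta_i\|_F^2\le C\Big(1+\frac{Mh_i}r\Big)\frac{d_{\rm eff}}{\sigma_k^2\tau_k}+\frac{\bar C}{\tau_k}.
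$$

**Discussion.** The bound of Lemma 2 contains no factor $\sigma_k^{-2}$, so exploration can be switched off. In the range of Proposition 1(c), the two bounds on $n_\star$ agree if $d_x$ divides $r$. They also agree if $rd_u<d_x$, and then $n_\star=r+1$: one linear relation among the models is enough. If $r\le d_x$, the two fractions differ by at most $rd_u/(d_x(d_x-1))\le1$, so the bounds differ by at most one.

## 4 Regret Analysis

**Theorem 2 (Almost every fleet).** *For almost every fleet and each cluster $\mathcal C_j$, the following hold.*

*(a) Suppose $m_j\ge n_\star+f$. There are $\rho_0,\Omega_2>0$ such that Algorithm 1 with Rule I, $\sigma_k=0$ and any $\rho\le\rho_0$ satisfies*
$$
\max_{i\in\mathcal C_j}\mathcal R_T^{(i)}\le\Omega_2\,\rho^{-4}\log T
$$
*for every $T\ge2$, every attack and every $\rho_0$-perturbation of the fleet.*

*(b) Suppose $m_j<n_\star+f$. There is $\beta>0$ such that, for all large $T$ and every algorithm, some $T^{-1/4}$-perturbation and some attack give*
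$$
\max_{i\in\mathcal C_j}\mathcal R_T^{(i)}\ge\beta\sqrt T .
$$

**Theorem 3 (Every fleet).** *Consider one cluster with $2f<M$. Run Algorithm 1 with Rule II, $\rho=c_0/d'$ and $\sigma_k^2=\min\{1,\sqrt{d_{\rm eff}/(d_u\tau_k)}\}$. Under every attack, every honest system satisfies*
$$
\mathcal R_T^{(i)}\le C\Big(1+\frac{Mh_i}r\Big)\sqrt{rd_u\Big(1+\frac{\Lambda d_xd_u}M\Big)T}+\bar C\log(MT).
$$
*If $f=0$, the average of the factor $1+Mh_i/r$ over the fleet is at most $2$.*

**Theorem 4 (Minimax lower bound).** *Let $f=0$, $Q=I$, $R=I$, $d_u\le d_x$ and $2\le r\le\min\{M,d_xd_u\}$. For all large $T$ and every algorithm, some fleet with one cluster and $\kappa=2$ satisfies*
$$
\frac1M\sum_i\mathcal R_T^{(i)}\ge c\sqrt{rd_u\Big(1+\frac{d_xd_u}M\Big)T}.
$$

**Discussion.** The radius $\rho_0$ depends on the fleet. Taking $\rho=(\log\log T)^{-1/4}$ needs no knowledge of it and gives regret $\mathcal O(\log T\log\log T)$.

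Both rates in Theorem 2 are optimal. Regret $\Omega(\log T)$ is already unavoidable when a single weight that affects the optimal gain is unknown (Liu, 2026, Proposition 4). Regret $\mathcal O(\sqrt T)$ is attained by acting alone, which is Theorem 3 with $M=r=1$ and $f=0$.

For $f=0$ we have $h_i\le\|\theta_i\|^2/\lambda_{\min}(\sum_\ell\theta_\ell\theta_\ell^\top)$. This is $\mathcal O(r/M)$ when the weights have comparable norms and are well conditioned. Theorem 3 then replaces $T^{3/4}/M^{1/5}$ by $\sqrt{T/M}$ for each system. The bound on the average regret needs no such assumption.

Theorems 2 and 4 are consistent because $\rho_0$ and $\Omega_2$ deteriorate near non-rigid fleets, such as fleets of identical systems. The hard fleets of Theorem 4 approach that set as $T$ grows.

### 4.1 Proof Idea

The projection onto $\mathcal B_i$ keeps every honest system stable whatever the server returns. The regret of an epoch is then its length times the sum of the squared estimation error and the exploration energy.

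In Rule I, every candidate set contains $n_\star$ honest systems. The rank constraint forces them into one cluster, and rigidity converts their closed-loop residuals into model error. Each epoch therefore costs $\mathcal O(1)$. Below the threshold, the adversaries imitate a flexed copy of part of the cluster, and the remaining members can tell the two copies apart only by exploring.

The main difficulty in Proposition 1 is that the Riccati equation ties the gains to the models, so the closed loops are not generic measurements. We scale all but $r$ systems toward zero. In this limit the matrices $B_i$ drop out of the rigidity condition, and can be used to choose the gains freely.

## 5 Future Work

We have not closed the rounding gap in Proposition 1. We also have no upper bound on $n_\star$ when $d_x(d_x-d_u)<r<d_x^2$. Rule II is a truncated singular value decomposition when $f=0$, but the other cases involve nonconvex problems or subset searches, and we do not claim polynomial running time for them. Our proofs use Gaussian noise and exact low rank, and it would be useful to relax both.

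# Appendix

## A Appendix Roadmap

Appendix B collects standard tools, and Appendix C reduces regret to estimation error. Appendix D proves Proposition 1, Appendix E proves Lemmas 1–3, and Appendix F proves Theorems 2–4.

Throughout, $\mathcal F_t$ contains all states and messages up to time $t$, but not $w_t$ or $g_t$. We set $T'=\lfloor T/2\rfloor$.

## B Auxiliary Results

**Fact 1.** *The maps $P$ and $K$ are real analytic on the open set of stabilizable models (Delchamps, 1984). If $\|\Xi-\Theta_i\|_F\le c$, then $K(\Xi)$ is defined and $\|K(\Xi)-K_i\|_F\le C\|\Xi-\Theta_i\|_F$.*

The second claim follows from Theorem 3 of Simchowitz and Foster (2020), after rescaling the cost and the input. That theorem bounds the excess average cost of $K(\Xi)$ on $\Theta_i$ by $C\|\Xi-\Theta_i\|_F^2$. This excess is at least $\lambda_{\min}(R)\|K(\Xi)-K_i\|_F^2$ by (2) below, because the state covariance dominates $I$.

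**Fact 2.** *Let $\xi$ be a standard Gaussian vector.*

1. *For any matrix $W$, $\ \mathbb P(|\xi^\top W\xi-\operatorname{tr}W|>s)\le2\exp(-c\min\{s^2/\|W\|_F^2,\,s/\|W\|\})$ (Rudelson and Vershynin, 2013).*
2. *A polynomial $\varphi(\xi)$ of degree at most two satisfies $\|\varphi\|_{L^p}\le(p-1)\|\varphi\|_{L^2}$ for $p\ge2$ (Janson, 1997).*
3. *Independent random vectors $\zeta_\ell\in\mathbb R^d$ satisfy $\mathbb E\|\sum\zeta_\ell\zeta_\ell^\top\|\le2\|\sum\mathbb E\zeta_\ell\zeta_\ell^\top\|+C\log(3d)\,\mathbb E\max_\ell\|\zeta_\ell\|^2$ (Tropp, 2016).*

For an honest system $i$, let $D_\tau=\sum_{t<\tau}\|u_t-K_ix_t\|^2$.

**Lemma 4.** *Every algorithm satisfies $\mathcal R_T^{(i)}\le C\,\mathbb ED_T$. If $\mathcal R_T^{(i)}\le T$ and $T\ge\bar C$, then*
$$
\mathbb E\sum_{t<T}\|z_t\|^2\le\bar CT,\qquad \lambda_{\min}(R)\,\mathbb ED_{T'}\le\mathcal R_T^{(i)}+\bar C\log T .
$$

*Proof.* Let $H=R+B_i^\top P_iB_i$. Summing the Bellman equation gives
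$$
\mathbb E\sum_{t<\tau}c_t=\tau\operatorname{tr}P_i+\mathbb E\sum_{t<\tau}\|H^{1/2}(u_t-K_ix_t)\|^2-\mathbb E\,x_\tau^\top P_ix_\tau. \tag{2}
$$
This proves the first claim. The second holds because $Q,R\succeq I/\kappa$.

For the third, let $V_\tau=1+\mathbb E\sum_{\tau\le t<T}c_t$ and $b=1+\|P_i\|\|Q^{-1}\|$. We have $V_T=1$ and $V_0\le\bar CT$. Hence some $\tau\in[T-\bar C\log T,\,T-1]$ satisfies $V_{\tau+1}\ge(1-1/b)V_\tau$. For this $\tau$,
$$
\mathbb E\,x_\tau^\top P_ix_\tau\le b\,\mathbb Ec_\tau=b(V_\tau-V_{\tau+1})\le V_\tau .
$$
Adding $V_\tau-1$ to (2) shows that the total expected cost is at least $\tau\operatorname{tr}P_i+\lambda_{\min}(R)\mathbb ED_\tau-1$. Since $\tau\ge T'$, the claim follows. ∎

## C Regret Decomposition

**Lemma 5.** *Let $\rho\le c_0/d'$. For either rule and every attack,*
$$
\mathcal R_T^{(i)}\le C\sum_k\tau_k\Big(\mathbb E_{\mathcal G}\|\widehat\Theta_{i,k-1}-\Theta_i\|_F^2+d_u\sigma_k^2\Big)+\bar C\tau_0 .
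$$
*The sum runs over the epochs that start before $T$. There are at most $\log_2(2T)$ of them, and each has $\tau_k\le2T$.*

*Proof.* **Probability of $\mathcal G$.** In the warm-up put $y_t=(x_t,g_t)$. This is an invertible linear image of $z_t$ under a map of norm at most $C$. So the least-squares error is at most
$$
C\,\Big\|\sum w_ty_t^\top\Big\|_F\Big/\lambda_{\min}\Big(\sum y_ty_t^\top\Big).
$$
The first sum has mean zero, and the mean of the second dominates $(\tau_0-1)I$.

The closed loop of $K_i^0$ is exponentially stable with constants depending only on $\kappa$. Thus each coordinate sequence of $(y_t)$ or $(w_t)$ is the image of the noise under a linear map into $\mathbb R^{\tau_0}$ of norm at most $C$. Each entry of the two sums is then a Gaussian quadratic form with $\|W\|\le C$ and $\|W\|_F^2\le C\tau_0$.

By Fact 2(1), all entries are within $c\rho\tau_0/d'$ of their means, except with probability $4d'^2\exp(-c\rho^2\tau_0/d'^2)$. For small $c_0$ this is at most $\bar CN^{-11}$. Outside this event the error is at most $\rho$. A union bound gives $\mathbb P(\mathcal G^c)\le\bar CN^{-10}$.

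**Stability on $\mathcal G$.** Disable the abort step. On $\mathcal G$, every estimate is within $2\rho$ of $\Theta_i$, so $\|\hat K_i-K_i\|_F\le C\rho$ by Fact 1. The optimal closed loop contracts the norm $\|P_i^{1/2}x\|$ by a factor $1-c$. For small $c_0$, so does every closed loop used after the warm-up. Hence, for some $\gamma=1-c$,
$$
\|x_t\|\le\xi_t:=C\sum_{s<t}\gamma^{t-1-s}(\|w_s\|+\|g_s\|). \tag{3}
$$
For times $s\le t$ in one epoch, the gain is $\mathcal F_s$-measurable, and so
$$
\mathbb E[x_tx_t^\top\mid\mathcal F_s]\preceq C(1+\gamma^{t-s}\|x_s\|^2)I. \tag{4}
$$
Minkowski's inequality gives
$$
\mathbb E\,\xi_t^{12}\le\bar C,\qquad \mathbb E\max_{\ell\in\mathcal H}(\xi_t^{(\ell)})^2\le C(d'+\log M)\le C\tau_0. \tag{5}
$$
By (3)–(5), the warm-up contributes at most $\bar C\tau_0$ to $\mathbb E_{\mathcal G}D_T$. Epoch $k$ contributes at most
$$
C\tau_k\,\mathbb E_{\mathcal G}\|\hat K_i-K_i\|_F^2+\tau_kd_u\sigma_k^2+\bar C .
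$$

**Failure.** If $N\ge C$, the actual run agrees with the run just analysed whenever $\mathcal G$ holds and $\xi_t^{(\ell)}\le N$ for all $\ell\in\mathcal H$ and $t<T$. By (5), the exceptional event has probability at most $\bar CN^{-10}$. For $N<C$ this bound is trivial.

In the actual run, the abort step and the stability of $K_i^0$ ensure that
$$
\|z_t\|\le C\big(N^2+\max_{s<T}\|(w_s,g_s)\|\big).
$$
So $\|D_T\|_{L^2}\le\bar CN^5$, and by Cauchy–Schwarz the exceptional event contributes at most $\bar C$. Lemma 4 and Fact 1 complete the proof. ∎

## D The Rigidity Threshold

*Proof of Proposition 1(a).* The parameters $(\Phi,\theta_1,\dots,\theta_n)$ of stabilizable tuples form an open set. It is connected, because replacing $\Phi$ by $s\Phi$ with $s\in[0,1]$ preserves stabilizability, and all weights are allowed when $\Phi=0$.

A tuple of rank $r$ is rigid exactly when the linear map $(\Psi,\eta)\mapsto(\Delta_\ell L(K_\ell))_\ell$ has rank $\dim\mathcal M_n$. The minors of this map are analytic in the parameters by Fact 1. For $n=n_\star$, some minor of that order is nonzero at one point, and hence almost everywhere. Almost every tuple with $n\ge r$ has rank $r$. So almost every $n_\star$-tuple is rigid.

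For $n>n_\star$, almost every tuple has all its $n_\star$-subtuples rigid. A flex restricts to a flex of each subtuple, so it vanishes.

For $r\le n<n_\star$, a tuple of rank $r$ is not rigid and so has a nonzero flex. For $n<r$, the weights are almost always independent. The values $\Psi(\theta_\ell)$ are then arbitrary, and a nonzero flex exists. ∎

*Proof of Proposition 1(b).* Rigidity requires $n\ge r$ and $nd_x^2\ge\dim\mathcal M_n$. The second inequality rearranges to $(n-r)(d_x^2-r)\ge rd_xd_u$. ∎

*Proof of Proposition 1(c).* Let $p=\lceil r/d_x\rceil$ and $q=\lceil rd_u/(d_x-p)\rceil$. The hypothesis gives $d_u\le d_x-p$, so $q\le r$. We construct a rigid tuple of size $r+q$.

Given matrices $(A_i,K_i)_{i\in[r]}$, consider the linear system
$$
\sum_{i=1}^r i^{\,l-1}E_iK_i=\sum_{i=1}^r\omega_{li}A_i,\qquad l\in[q], \tag{6}
$$
in the unknowns $E_i\in\mathbb R^{d_x\times d_u}$ and $\omega_{li}\in\mathbb R$.

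**Step 1: free gains.** We first find $(A_i,K_i)$, not yet related by the Riccati equation, for which (6) has only the zero solution.

Take the $A_i$ linearly independent and supported on the last $p$ columns. This is possible because $r\le pd_x$. List the $rd_u$ rows of $K_1,\dots,K_r$ in order, and set them equal to the coordinate rows $e_1^\top,\dots,e_{d_x-p}^\top$, repeated cyclically. Each coordinate row occurs at most $q$ times in total. It occurs at most once in each $K_i$, since $d_u\le d_x-p$.

The two sides of (6) are now supported on disjoint columns, so both vanish. This gives $\omega=0$. Column $y\le d_x-p$ of the left side reads
$$
\sum_{i\in J_y}i^{\,l-1}v_{i,y}=0,\qquad l\in[q].
$$
Here $J_y$ is the set of $i$ for which $e_y^\top$ is a row of $K_i$, and $v_{i,y}$ is the corresponding column of $E_i$. This is a Vandermonde system with $|J_y|\le q$ distinct nodes, so every $v_{i,y}$ is zero. Every column of every $E_i$ arises in this way, and therefore $E=0$.

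Consequently, (6) has only the zero solution for all $(A_i,K_i)_i$ outside a proper algebraic set.

**Step 2: optimal gains.** At $(A,B)=(I/2,0)$ we have $P=4Q/3$. The derivative of $K$ with respect to $B$ there is $\dot B\mapsto-\frac23R^{-1}\dot B^\top Q$, which is invertible. So $(A,B)\mapsto(A,K([A\;B]))$ is a local diffeomorphism, and its image contains an open set.

By Step 1, we can therefore choose stabilizable models $\Theta_1,\dots,\Theta_r$ such that (6) has only the zero solution with $K_i=K(\Theta_i)$. In particular the $A_i$ are independent, so $U=\operatorname{span}(\Theta_1,\dots,\Theta_r)$ has dimension $r$.

**Step 3: the remaining systems.** For small $\varepsilon>0$, put $\Theta_{r+l}=\varepsilon\sum_i i^{\,l-1}\Theta_i$ for $l\in[q]$. These models are stable, and their optimal gains $K_{r+l}(\varepsilon)$ tend to $K(0)=0$ as $\varepsilon\to0$.

By (1), any flex satisfies $\Delta_{r+l}-\varepsilon\sum_i i^{\,l-1}\Delta_i\in U$. Write $\Delta_i=E_i[-K_i\;\;I]$ and $\Delta_{r+l}=\varepsilon E_{r+l}[-K_{r+l}(\varepsilon)\;\;I]$. Then $E$ lies in the kernel of
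$$
\mathcal L_\varepsilon(E)=\Big(E_{r+l}[-K_{r+l}(\varepsilon)\;\;I]-\sum_i i^{\,l-1}E_i[-K_i\;\;I]\ \bmod U\Big)_{l\in[q]} .
$$
This linear map is continuous in $\varepsilon$ up to $\varepsilon=0$.

Suppose $\mathcal L_0(E)=0$, so that its $l$-th expression equals $\sum_i\omega_{li}\Theta_i$ for some $\omega$. The first $d_x$ columns of these equations are exactly (6). Hence $E_1=\dots=E_r=0$ and $\omega=0$. The last $d_u$ columns then give $E_{r+l}=0$.

Thus $\mathcal L_0$ is injective, and so is $\mathcal L_\varepsilon$ for small $\varepsilon>0$. The tuple is rigid. ∎

## E Multitask System Identification

On $\mathcal G$, projecting onto $\mathcal B_i$ cannot increase the error. We may therefore ignore the projection.

### E.1 Closed Loops

*Proof of Lemma 1.* In the epoch, $x_{t+1}=Fx_t+v_t$ with $F=\Theta_iL(\hat K_i)$ and $v_t=w_t+\sigma_kB_ig_t$. The $v_t$ are independent Gaussians with a common covariance $\Sigma$, where $I\preceq\Sigma\preceq CI$. The partial sums of $v_tx_t^\top$ form a martingale. By (3) and (5), their mean squared Frobenius norm is at most $\bar C\tau_k$.

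Let $\sum'$ omit the last step of the epoch. Then
$$
\sum x_tx_t^\top\succeq{\sum}'\big(v_tv_t^\top+v_tx_t^\top F^\top+Fx_tv_t^\top\big).
$$
The right side differs from $(\tau_k-1)\Sigma\succeq\tau_kI/2$ by a matrix of mean squared norm at most $\bar C\tau_k$. By Chebyshev's inequality, the test in Algorithm 1 fails with probability at most $\bar C/\tau_k$. In that case the error is $\|F\|_F\le\bar C$. Otherwise the error is at most $4\|\sum v_tx_t^\top\|_F/\tau_k$. Squaring and taking expectations proves the lemma. ∎

### E.2 Identification without Exploration

*Proof of Lemma 2.* We may assume $n_\star<\infty$. Then $n_\star\ge r+1$ and $r+1\le d_xd'$ by Proposition 1(b). Almost every fleet $\Theta^\circ$ has two properties.

- (G1) Any $n_\star$ members of one cluster form a rigid tuple.
- (G2) Any $r+1$ honest models that are not all in one cluster are linearly independent.

Property (G1) is Proposition 1(a). For (G2), each cluster contributes at most $r$ of the models, so suitable parameters make them any prescribed matrices. Linear dependence is therefore a nontrivial polynomial condition.

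**Resilience.** Fix $n_\star$ members $S'$ of one cluster. We claim that there are $\lambda,\delta>0$ such that
$$
\sum_{\ell\in S'}\|\Xi_\ell-\Theta_\ell\|_F^2\le\lambda^2\sum_{\ell\in S'}\|(\Xi_\ell-\Theta_\ell)L(\hat K_\ell)\|_F^2 \tag{7}
$$
whenever the tuples $\Xi$ and $\Theta$ have rank at most $r$, each $\Xi_\ell$ and $\Theta_\ell$ is within $\delta$ of $\Theta_\ell^\circ$, and each $\hat K_\ell$ is within $\delta$ of $K(\Theta_\ell^\circ)$.

Otherwise there is a sequence of counterexamples with $\delta\to0$ and $\lambda\to\infty$. Eventually both tuples lie on the smooth manifold $\mathcal M_{n_\star}$. Their normalized differences then have a subsequence converging to a unit tangent vector at $\Theta^\circ$. This vector is a flex, contradicting (G1).

There are finitely many sets $S'$, so one pair $(\lambda,\delta)$ serves for all. Shrink $\delta$ so that (G2) survives moving each model by $\delta$. Now choose $\rho_0$ so small that every $\rho_0$-perturbation satisfies Assumption 1 with $2\kappa$, and so that on $\mathcal G$ all honest models, balls and gains lie in these $\delta$-neighbourhoods.

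**Clustering.** Work on $\mathcal G$, and put
$$
\zeta^2=\sum_{\ell\in\mathcal C_j}\|\hat F_\ell-\Theta_\ell L(\hat K_\ell)\|_F^2 .
$$
Any $n_\star+f$ members of $\mathcal C_j$ that include $i$ are feasible with their true models. So the minimizer $(S,\Xi)$ has objective value at most $\zeta^2$.

The set $S\cap\mathcal H$ contains $i$ and has at least $n_\star\ge r+1$ elements. If it met another cluster, (G2) would give $\Xi$ rank at least $r+1$. Hence $S\cap\mathcal H\subseteq\mathcal C_j$.

**Error.** Choose $S'\subseteq S\cap\mathcal H$ of size $n_\star$ with $i\in S'$. By the triangle inequality, the sum on the right of (7) is at most $4\zeta^2$. Thus $\|\Xi_i-\Theta_i\|_F^2\le4\lambda^2\zeta^2$. Lemma 1 gives the result with $\Omega_1=4\lambda^2M\bar C$. ∎

### E.3 Identification with Exploration

*Proof of Lemma 3.* **Local errors.** Consider a half-epoch starting at time $s$, and an honest system $\ell$ with closed loop $F$. For any $W$ with $\|W\|_F=1$,
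$$
\langle W,\,x_{t+1}g_t^\top-\sigma_kB_\ell\rangle=(Fx_t+w_t)^\top Wg_t+\sigma_k\big(g_t^\top B_\ell^\top Wg_t-\operatorname{tr}B_\ell^\top W\big).
$$
These terms are martingale differences. By (4), their second moments given $\mathcal F_s$ are at most $C(1+\gamma^{t-s}\|x_s\|^2)$. So, given $\mathcal F_s$, the half-epoch estimate of $B_\ell$ is unbiased with covariance at most $\nu_sI$, where
$$
\nu_s=\frac C{\sigma_k^2\tau_k}\Big(1+\frac{\max_{\ell\in\mathcal H}\|x_s^{(\ell)}\|^2}{\tau_k}\Big).
$$
By (5), $\mathbb E_{\mathcal G}\nu_s\le C/(\sigma_k^2\tau_k)$.

**The noise matrix.** Let $Z$ have columns $\zeta_\ell=\tilde B_\ell-B_\ell$ for $\ell\in\mathcal H$. Condition on $\mathcal F_s$, where $s$ is the start of the epoch. The columns are then independent, and their entries are Gaussian polynomials of degree at most two.

Put $p=\log(3M)$. Fact 2(2) and Minkowski's inequality bound the $L^p$ norm of $\|\zeta_\ell\|^2$ by $4p^2d_xd_u\nu_s$. The mean of $\max_\ell\|\zeta_\ell\|^2$ is at most $M^{1/p}\le e$ times this. Fact 2(3) now yields
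$$
\mathbb E[\|Z\|^2\mid\mathcal F_s]\le C\nu_s(M+\Lambda d_xd_u).
$$

**Aggregation.** The set $\mathcal H$, together with the projector onto the span of the honest $B_\ell$, has objective value at most $\|Z\|$. Let $(S,\Pi)$ be the minimizer, and choose $S'\subseteq S\cap\mathcal H$ of size $M-2f$. Then
$$
\|(I-\Pi)[B_\ell]_{\ell\in S'}\|\le2\|Z\| .
$$
By the definition of leverage, $B_i=\sum_{\ell\in S'}a_\ell B_\ell$ with $\|a\|^2\le h_i$. Hence $\|(I-\Pi)B_i\|^2\le4h_i\|Z\|^2$.

The projector $\Pi$ is fixed at the midpoint $s'$ of the epoch, so $\mathbb E[\|\Pi(\tilde B_i'-B_i)\|^2\mid\mathcal F_{s'}]\le r\nu_{s'}$. Adding the two orthogonal components gives
$$
\mathbb E_{\mathcal G}\|\hat B_i-B_i\|_F^2\le C\,\frac{r+h_i(M+\Lambda d_xd_u)}{\sigma_k^2\tau_k}\le C\Big(1+\frac{Mh_i}r\Big)\frac{d_{\rm eff}}{\sigma_k^2\tau_k}.
$$
The error in the estimate of $A_i$ is $(\hat F_i-\Theta_iL(\hat K_i))-(\hat B_i-B_i)\hat K_i$. Lemma 1 completes the proof. ∎

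## F Regret Analysis

### F.1 Upper Bounds

*Proof of Theorem 2(a).* Apply Lemma 5 with $\sigma_k=0$. The first epoch contributes at most $C\tau_0$. By Lemma 2, each later epoch contributes at most $2C\Omega_1$. The total is at most $\bar C\tau_0+C\Omega_1\log T\le\Omega_2\rho^{-4}\log T$. ∎

*Proof of Theorem 3.* If $\sigma_k<1$, Lemma 3 bounds the mean squared error after epoch $k$ by
$$
C\Big(1+\frac{Mh_i}r\Big)\sqrt{\frac{d_ud_{\rm eff}}{\tau_k}}+\frac{\bar C}{\tau_k}.
$$
If $\sigma_k=1$, then $\tau_k\le d_{\rm eff}$, and the same bound holds because the squared error is at most $4\rho^2$. In both cases $\tau_kd_u\sigma_k^2\le\sqrt{d_ud_{\rm eff}\tau_k}$. Substituting in Lemma 5 and summing the geometric series proves the regret bound.

If $f=0$, the $h_i$ are the diagonal entries of the projector onto the row space of $[\operatorname{vec}\Theta_1\cdots\operatorname{vec}\Theta_M]$. Hence $\sum_ih_i\le r$. ∎

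### F.2 Below the Threshold

*Proof of Theorem 2(b).* Constants in this proof may depend on the fleet.

Split $\mathcal C_j$ into a set $S$ of size $\min\{m_j,n_\star-1\}\ge1$ and a remainder $S_0$. Then $|S_0|\le f$. For almost every fleet, all $A_\ell$ are invertible and $S$ has a nonzero flex
$$
\Delta_\ell=\Psi(\theta_\ell)+\Phi_j(\eta_\ell)=E_\ell[-K_\ell\;\;I].
$$
Fix $i\in S$ with $E_i\ne0$. Set $\eta_\ell=0$ on $S_0$ and $\epsilon=aT^{-1/4}$, and define
$$
\Theta_\ell'=(\Phi_j+\epsilon\Psi)(\theta_\ell+\epsilon\eta_\ell),\qquad\ell\in\mathcal C_j .
$$
For $\ell\in S$ we have $\Theta_\ell'=\Theta_\ell+\epsilon\Delta_\ell+\mathcal O(\epsilon^2)$.

**Two worlds.** Pick a set $S_1$ of $|S_0|$ adversarial indices, one twin for each $\ell\in S_0$. In both worlds, each $\ell\in S_0$ follows the protocol with model $\Theta_\ell$. Its twin follows the protocol with model $\Theta_\ell'$ and the same initial gain. An adversarial system does this by simulation.

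- In world 0, the cluster is $S\cup S_0$, the set $S_1$ is adversarial, and $S$ has the models $\Theta_\ell$.
- In world 1, the cluster is $S\cup S_1$, the set $S_0$ is adversarial, and $S$ has the models $\Theta_\ell'$.

All other systems behave in the same way in both worlds. For small $a$, both worlds are $T^{-1/4}$-perturbations with $f$ adversaries. Their laws $\mathbb P_0,\mathbb P_1$ up to time $T'$ differ only in the transitions of the systems in $S$.

**Information.** Suppose that every member of $S$ has regret below $\beta\sqrt T$ in both worlds, where $\beta\le1$ is chosen later. The chain rule and Lemma 4 give, for large $T$,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\sum_{\ell\in S}\mathbb E_0\sum_{t<T'}\|(\Theta_\ell'-\Theta_\ell)z_t^{(\ell)}\|^2\le C\epsilon^2\sum_{\ell\in S}\mathbb E_0D_{T'}^{(\ell)}+C\epsilon^4T\le C(a^2+a^4).
$$
Fix $a$ so that this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

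**Separation of the gains.** Let $F=\Theta_iL(K_i)$, and differentiate along $\Delta_i$. Since $\Delta_iL(K_i)=0$, the Riccati equation gives $\dot P=F^\top\dot PF$, so $\dot P=0$. Differentiating $RK+B^\top P(A+BK)=0$ then gives
$$
\dot K=-(R+B_i^\top P_iB_i)^{-1}E_i^\top P_iF .
$$
The matrix $F=(I+B_iR^{-1}B_i^\top P_i)^{-1}A_i$ is invertible, so $\dot K\ne0$. Hence $K_i'=K(\Theta_i')$ satisfies $\|K_i'-K_i\|\ge c\epsilon$.

**Contradiction.** For system $i$, let $D$ and $D'$ be the sums over $t<T'$ of $\|u_t-K_ix_t\|^2$ and $\|u_t-K_i'x_t\|^2$. Let $v$ be a top right singular vector of $K_i'-K_i$. Then
$$
D+D'\ge c\epsilon^2\sum_{t<T'}(v^\top x_t)^2 .
$$
Given the past and $u_t$, the variable $v^\top x_{t+1}$ is Gaussian with variance one. So $e^{-(v^\top x_{t+1})^2/2}$ has conditional mean at most $2^{-1/2}$. The last sum is therefore below $T'/2$ with probability at most $e^{T'/4}2^{-(T'-1)/2}=o(1)$.

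By Lemma 4 and Markov's inequality, there is $C$ such that $\mathbb P_0(D>C\beta\sqrt T)\le0.1$ and $\mathbb P_1(D'>C\beta\sqrt T)\le0.1$. The second event has $\mathbb P_0$-probability at most $0.35$. With positive probability none of these three events occurs, and then $ca^2\sqrt T\le2C\beta\sqrt T$. This is false for small $\beta$. ∎

### F.3 The Minimax Lower Bound

*Proof of Theorem 4.* Asymptotic notation refers to $T\to\infty$ with $M,d_x,d_u$ fixed, and is uniform over algorithms.

**The fleets.** The cosine basis of $\mathbb R^{d_u}$ has entries of size at most $\sqrt{2/d_u}$. Place each of its vectors on each of the $d_x$ wrapped diagonals of a $d_x\times d_u$ matrix. Since $d_u\le d_x$, this gives an orthonormal basis $E_1,\dots,E_{d_xd_u}$ with $\|E_a\|^2\le2/d_u$.

Divide the fleet into groups, and give every system $A=I/2$ and $K^0=0$. A group of size $b$ shares the input matrix
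$$
B_s=\epsilon\sum_{a\le q}s_aE_a,\qquad \epsilon^4=\frac{d_u}{8qbT},
$$
where the signs $s\in\{\pm1\}^q$ are uniform and independent across groups. We use two choices, each of rank at most $r$:

- singleton groups, with $q=r-1$;
- $r$ groups of size at most $2M/r$, with $q=d_xd_u$.

If some system has regret above $T$ for some signs, the theorem follows at once, since Lemma 4 bounds every regret below by $-\mathcal O(\log T)$. So assume that all regrets are at most $T$.

We show that the total regret of each group, averaged over all signs, exceeds $\epsilon^2qbT/25$. This is $c\sqrt{qd_uT/b}$ per member. The better of the two choices then proves the theorem.

**Low regret identifies the signs.** Suppose that some group violates this bound. Below, sums run over its members and over $t<T'$, and expectations include the signs.

Let $D(s)=\sum\|u_t+\frac23B_s^\top x_t\|^2$. The optimal gain is $-\frac23B_s^\top+\mathcal O(\epsilon^2)$, and $\epsilon^4T=\mathcal O(1)$. So Lemma 4 gives $\mathbb ED(s)\le\epsilon^2qbT/20$ for large $T$.

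The states differ from those of the uncontrolled system by a signal of expected energy $\mathcal O(\epsilon^2\,\mathbb E\sum\|u_t\|^2)=o(T)$. The uncontrolled system has stationary covariance $\frac43I$. Hence $G=\sum x_tx_t^\top$ satisfies $\mathbb E\|G/(bT)-\frac23I\|\to0$.

Let $\hat s$ minimize $D$ over sign vectors, and let $\mathrm{Ham}$ be its Hamming distance from $s$. When $G\succeq bT\,I/2$, the triangle inequality gives
$$
\frac49\cdot\frac{bT}2\cdot4\epsilon^2\,\mathrm{Ham}\le\sum\Big\|\frac23(B_{\hat s}-B_s)^\top x_t\Big\|^2\le4D(s).
$$
Therefore $\mathbb E\,\mathrm{Ham}\le0.225\,q+o(1)$.

**The signs cannot be identified.** We have
$$
\mathbb E\sum\|u_t\|^2\le2\,\mathbb ED(s)+\frac89\,\mathbb E\operatorname{tr}(B_s^\top GB_s)\le\Big(\frac1{10}+\frac{16}{27}+o(1)\Big)\epsilon^2qbT\le\epsilon^2qbT .
$$
Flipping $s_a$ changes the law of the whole fleet up to time $T'$ by an average divergence of
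$$
2\epsilon^2\,\mathbb E\sum\|E_au_t\|^2\le\frac{4\epsilon^4qbT}{d_u}=\frac12 .
$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So $\mathbb P(\hat s_a\ne s_a)\ge1/4$ for each $a$, and $\mathbb E\,\mathrm{Ham}\ge q/4$. For large $T$ this contradicts the previous bound. ∎
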